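# Estimating a Dynamical System from One Trajectory with Unknown Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bounded deterministic signal observed through additive noise of unknown distribution and size. The noise may be any finitely dependent process of finite variance, plus a Gaussian process whose correlations decay at a known but arbitrarily slow rate. It is shown that the laws of the signal and the noise can both be consistently estimated, given a bound on the range of dependence, with no assumption on the dynamics beyond ergodicity. For signals obeying a Hölder recursion, a quantity can be estimated from noisy observations if and only if it can be estimated from noiseless observations of finite precision. As an application, one noisy time series suffices to estimate the entropy of a smooth ergodic system, the dimension of a hyperbolic measure and, under a nondegeneracy condition, the full Lyapunov spectrum.

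**Keywords:** ergodic process, observational noise, deconvolution, Lyapunov exponents, dimension, entropy.

## I Introduction

This paper asks what can be learned about a deterministic system from one noisy record of its evolution. Let $X=\{X_i:i\in\mathbb Z\}$ be a stationary ergodic signal in $\mathbb R^d$, such as the measurements $X_i=f(F^{i-1}x)$ taken along an orbit of an unknown map $F$. Let $Z$ be a zero mean noise process independent of $X$. The observations are

$$Y_i=X_i+Z_i,\qquad i\ge1. \tag{1}$$

The laws of $X$ and $Z$ are both unknown, and the noise need not be small. An estimation scheme is a sequence of Borel functions of $Y_1,\dots,Y_n$. It is *consistent* if it converges to its target with probability one.

Nobel and Adams [16] showed how to recover a measurable ergodic map from an orbit that is seen exactly. They noted that the ultimate goals of such work include estimating Lyapunov exponents and the dimension of an attractor. These quantities are defined at arbitrarily small scales, which noise obscures, and in general the noise cannot be filtered out [8, 9]. We show that, nevertheless, noise does not change which features of a smooth system can be consistently estimated.

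### A Statement of Results

Blocks $x_a^b=(x_a,\dots,x_b)$ carry the norm $\max_i\|x_i\|$. A *law* is a probability measure on $(\mathbb R^d)^{\mathbb Z}$, and convergence of laws means weak convergence.

**Two families of signals.** Let $\mathcal D$ be the family of bounded stationary ergodic processes such that $X_0$ is almost surely a measurable function of $X_{-1},X_{-2},\dots$.

For $m\ge1$, let $\mathcal H_m$ be the set of laws, stationary or not, under which almost surely

$$\|x_i\|\le m\quad\text{and}\quad x_i=G(x_{i-m}^{i-1})\quad\text{for all } i. \tag{2}$$

Here $G$ may depend on the law, and satisfies $\|G(v)-G(w)\|\le m\max\{\|v-w\|,\|v-w\|^{1/m}\}$. The sets $\mathcal H_m$ increase with $m$, and each is compact by the Arzelà–Ascoli theorem. Let $\mathcal H$ consist of the signals in $\mathcal D$ whose law lies in some $\mathcal H_m$.

**Examples:** The family $\mathcal D$ contains the orbit process of every measurable map with a compactly supported ergodic measure, and every bounded observable of an ergodic system of zero entropy. The family $\mathcal H$ contains the bounded ergodic orbit processes of Hölder maps. It also contains generic scalar observables of generic diffeomorphisms (see Section III).

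**A family of noise processes.** A process $U$ is $q$-dependent if $\{U_i:i\le a\}$ and $\{U_i:i>a+q\}$ are independent for each $a$. Fix a covariance envelope, that is, a positive function $\kappa(s)$ decreasing to zero. Let $\mathcal N(q,\kappa)$ consist of the sums $Z=U+W$ of two independent stationary processes with zero mean and finite variance, where $U$ is $q$-dependent and $W$ is Gaussian with

$$\|\operatorname{Cov}(W_0,W_s)\|=O(\kappa(s)).$$

Either summand may vanish. With $\kappa(s)=1/\log(s+2)$, these families cover every centered i.i.d. sequence of finite variance, its finite moving averages, Gaussian ARMA processes and fractional Gaussian noise.

**Theorem 1** *Given $q$ and $\kappa$, there are estimates $(\hat P_n,\hat Q_n)$ such that, for every signal in $\mathcal D$ with law $P$ and every noise process in $\mathcal N(q,\kappa)$ with law $Q$,*

$$\hat P_n\to P\quad\text{and}\quad\hat Q_n\to Q$$

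*with probability one. Moreover, all moments of $\hat P_n$ converge to those of $P$.*

Entropy, dimension and Lyapunov exponents are not weakly continuous, so Theorem 1 does not reach them. To treat such quantities, let $\mathcal S$ be a family of signals and let $\theta$ be any function of the signal law with values in a separable metric space $(\Theta,\rho)$.

**Definition:** The parameter $\theta$ is *observable* on $\mathcal S$ if there are Borel maps $T_m:(\mathbb R^d)^m\to\Theta$ and numbers $\delta_m>0$ such that, for every $X\in\mathcal S$, with probability one,

$$e_m(X):=\sup\{\rho(T_m(y),\theta):\|y-X_1^m\|<\delta_m\}\to0. \tag{3}$$

This is a finite precision version of a notion of Ornstein and Weiss [18]. The tolerances $\delta_m$ may shrink as fast as one likes. In particular, $\theta$ is observable if it has continuous estimates that are consistent without noise.

**Theorem 2** *For every $\mathcal S\subseteq\mathcal H$, every parameter $\theta$ and every envelope $\kappa$, the following are equivalent.*

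*a. $\theta$ is observable on $\mathcal S$.*

*b. Some scheme is consistent for $\theta$ for every signal in $\mathcal S$ and every noise process in $\bigcup_q\mathcal N(q,\kappa)$.*

*c. Some scheme is consistent for $\theta$ for every signal in $\mathcal S$ when the noise is i.i.d. standard Gaussian.*

The scheme in (b) requires no knowledge of the size of the signal, the order or smoothness of its recursion, or the range $q$. Theorem 3, in Section III, applies this result to entropy, dimension and Lyapunov exponents. All the results concern consistency only: we give no rates, and the estimates are not computationally practical.

### B Connection to Previous Work

In [16] the sampling points are observed exactly, and the map is estimated in the absence of noise. We borrow two ideas from that paper. One is that the noise averages out at a known rate even when the signal does not. The other is to select the largest index compatible with the data.

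The closest work is that of Gassiat, Le Corff and Lehéricy [4, 5]. For i.i.d. noise of unknown law, they identify the distribution of two consecutive states of a light-tailed signal under a dependence condition, which holds when $X_{i+1}=F(X_i)$. Identity (9) below extends their basic identity, and the use of Hadamard's factorization in this problem is theirs.

Their least squares estimate requires a known compact identifiable family and an empirical characteristic function converging at rate $n^{-1/2}$. Their likelihood estimate requires a transition density. None of these is available for $\mathcal D$, whose members can imitate independent noise for arbitrarily long times. The new ingredient in Theorem 1 is a selection rule based on the zeros of the Laplace transform. Their conclusions also concern weak convergence, and so do not cover the discontinuous parameters of Theorem 2.

Lalley [8] and Lalley and Nobel [9] recover the orbit of a hyperbolic or expansive map under small bounded noise. They also show that recovery can be impossible under Gaussian noise. Likelihood estimates for parametric families are studied in [12], and forecasting under summable correlations in [22]; see [13] for a survey. Methods for estimating dynamical invariants are described in [3, 6, 21], and a noiseless algorithm for Lyapunov exponents is analyzed in [14]. We know of no earlier consistency theorem for these invariants under noise of unknown law and arbitrary size.

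Like the universal denoisers of [20], which assume a known channel, our estimates aim at the empirical distribution of the clean sequence. The last step in the proof that (a) implies (b) is Maker's ergodic argument [11].

### C Outline

Section II constructs the estimates. Section III applies them to ergodic maps and their invariants, and Section IV gives examples showing what fails without the main hypotheses. The remaining proofs are collected in Section V.

## II Description of the Estimates

From now on, $P$ and $Q$ are the true laws of the signal and noise, $S$ is the shift, and $*$ is convolution. Whenever a rule calls for a choice from an empty set, it returns a fixed default value.

### A Decompositions that Fit the Data

A *form* is a finite sum $\ell(x)=\sum_i t_i\cdot x_i$ with $t_i\in\mathbb R^d$. Put $|\ell|=\sum_i\|t_i\|$, and for a law $R$ write

$$\varphi_R(\ell)=\int e^{\mathrm i\ell}\,dR,\qquad R(\ell)=\int\ell\,dR.$$

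Let $\Gamma$ be the distribution of the following random form: choose $k\ge1$ with probability $2^{-k}$, and then choose independent standard Gaussian coefficients $t_{-k},\dots,t_k$. By Lévy's continuity theorem, laws $R'_j$ converge to a law $R'$ if and only if $\varphi_{R'_j}\to\varphi_{R'}$ in $L_2(\Gamma)$.

Set $\bar\kappa(n)=n^{-1}\sum_{s=0}^{n-1}\kappa(s)$, and choose $n_1<n_2<\cdots$ with $\bar\kappa(n_u)\le u^{-4}$. Estimation proceeds in stages. Stage $u$ uses the first $n_u$ observations, and its output is retained until time $n_{u+1}$. Let $\tilde Y$ agree with $Y$ at times $1,\dots,n_u$ and vanish elsewhere, and define

$$R_u=\frac1{n_u}\sum_{a=0}^{n_u-1}\delta_{S^a\tilde Y},\qquad P_u=\frac1{n_u}\sum_{a=0}^{n_u-1}\delta_{S^aX}.$$

Only $R_u$ is observed. A pair of laws $(P',Q')$ *fits* at stage $u$ if

$$\int\Big(|\varphi_{R_u}(\ell)-\varphi_{P'}(\ell)\varphi_{Q'}(\ell)|^2+|R_u(\ell)-P'(\ell)|^2\Big)\,d\Gamma(\ell)<u^{-2}. \tag{4}$$

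The pair $(P,Q)$ need not fit, because the ergodic theorem has no rate. The following substitute is enough.

**Lemma 1** *With probability one, $(P_u,Q)$ fits at all sufficiently large stages.*

Let $\mathcal B_m$ be the set of laws under which $\|x_i\|\le m$ for all $i$. Let $\mathcal Q_q$ be the set of convolutions of a $q$-dependent law with a centered Gaussian law. Stationarity is not required in either set. The left side of (4) is continuous on $\mathcal B_m\times\mathcal Q_q$, so the pairs that fit form a relatively open set.

### B Estimates of the Signal and Noise Laws

Let $\xi$ be a bounded real random variable. List the complex zeros $a_1,a_2,\dots$ of $L(z)=Ee^{z\xi}$ with multiplicity, in order of modulus, and define

$$V(\xi)=\sum_k|a_k|^{-2}.$$

Formula (10) below gives $\operatorname{Var}(\xi)=-\sum_k a_k^{-2}$, so we call $V$ the *absolute variance*. Enumerate the forms with rational coefficients and $|\ell|\le1$ as $\ell_1,\ell_2,\dots$. For a bounded process $X'$ with law $P'$, put

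$$V(P')=\sum_l2^{-l}\,V(\ell_l(X')).$$

Fix a sequence of candidate pairs in $\bigcup_m\mathcal B_m\times\mathcal Q_q$ that contains a dense subset of each $\mathcal B_m\times\mathcal Q_q$. Among the candidates that fit at stage $u$, let $(\hat P_u,\hat Q_u)$ be the first that minimizes $V(P')$ to within $1/u$. These are the estimates of Theorem 1.

### C Estimates of an Observable Parameter

Let $T_m$ and $\delta_m$ satisfy (3). We may assume that $\rho\le1$ and $\delta_m\le1/m$.

Fix a dense sequence in $\Theta$. The *$\epsilon$-median* of a random element $T$ is the first point $\vartheta$ of this sequence that minimizes $E\rho(T,\vartheta)$ to within $\epsilon$. By the triangle inequality,

$$\rho(\vartheta,\theta)\le2E\rho(T,\theta)+\epsilon\quad\text{for every }\theta\in\Theta. \tag{5}$$

Let $w_m(P',P'')$ be the $L_1$ Wasserstein distance between the distributions of $x_1^m$ under $P'$ and $P''$. For each $m$ fix a dense sequence in $\mathcal H_m\times\mathcal Q_m$. Let $\mathcal F_{m,u}$ consist of the first components of those of its members that fit at stage $u$. Define $m_u$ to be the largest $m\le u$ such that

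$$\mathcal F_{m,u}\text{ is nonempty and has }w_m\text{-diameter less than }\delta_m^2. \tag{6}$$

Let $\tilde P_u$ be the first member of $\mathcal F_{m_u,u}$. The estimate $\hat\theta_u$ of Theorem 2 is the $(1/u)$-median of $T_{m_u}(x_1^{m_u})$ under $\tilde P_u$.

Condition (6) will guarantee that a block drawn from $\tilde P_u$ is, with high probability, within $\delta_{m_u}$ of a true stretch of the clean signal. The position of that stretch remains unknown, so there is no conflict with the impossibility of denoising.

## III Applications to Dynamical Systems

### A Estimating an Ergodic Map

Our first application extends Proposition 2 of [16], for compactly supported measures, to noisy orbits.

**Proposition 1** *Fix $q$, $\kappa$, a constant $\alpha>0$ and a compactly supported distribution $\mu_0$ on $\mathbb R^d$. There are estimates $\hat F_n$ with the following property. Suppose that a measurable map $F$ preserves an ergodic measure $\mu$ with $\alpha\le d\mu/d\mu_0\le\beta$ for some finite $\beta$, and that $Y_i=F^{i-1}x+Z_i$ with $x\sim\mu$ and $Z\in\mathcal N(q,\kappa)$. Then $\int\|\hat F_n-F\|^2d\mu\to0$ with probability one.*

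**Proof:** The two-sided extension of the orbit process lies in $\mathcal D$. Let $\hat\gamma_n$ be the distribution of $(x_0,x_1)$ under $\hat P_n$, and let $\hat\mu_n$ be its first marginal.

For each $k$ fix a finite family $\Pi_k$ of continuous functions $\psi\ge0$, each with $\mu_0(\psi)>0$ and support of diameter at most $1/k$. Choose them so that their sum is at most one everywhere and equals one on the support of $\mu_0$. Let $k_n$ be the largest $k\le n$ such that $\hat\mu_n(\psi)\ge\alpha\mu_0(\psi)/2$ for all $\psi\in\Pi_k$. Theorem 1 implies that $k_n\to\infty$. Define

$$\hat F_n=\sum_{\psi\in\Pi_{k_n}}\frac{\psi}{\hat\mu_n(\psi)}\int y\,\psi(x)\,d\hat\gamma_n(x,y).$$

If $g$ is bounded with Lipschitz constant $c$, Jensen's inequality gives

$$\int\|\hat F_n-g\|^2d\mu_0\le\frac4\alpha\int\|y-g(x)\|^2d\hat\gamma_n+\frac{2c^2}{k_n^2}.$$

By Theorem 1 the right side tends to $(4/\alpha)\|F-g\|_\mu^2$, where $\|\cdot\|_\mu$ is the $L_2(\mu)$ norm. Hence

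$$\limsup_n\|\hat F_n-F\|_\mu\le\big(1+2\sqrt{\beta/\alpha}\big)\|F-g\|_\mu,$$

and this bound can be made arbitrarily small by the choice of $g$. ♣

For Hölder maps no reference measure is needed. The sets $\{(X_i,X_{i+1}):1\le i<m\}$ depend continuously on the data, and converge in the Hausdorff metric to the graph of $F$ over the support of $\mu$. By Theorem 2, that graph can also be estimated from a noisy orbit.

### B Entropy, Dimension and Lyapunov Exponents

**Definition:** A *smooth system* consists of a closed Riemannian manifold $M$, a $C^2$ diffeomorphism $F$ of $M$, an ergodic invariant measure $\mu$ with support $\Lambda$, and a $C^2$ function $f:M\to\mathbb R^d$. We require that, for some $p$, the delay map

$$\Phi_p=(f,f\circ F,\dots,f\circ F^{p-1})$$

be injective on $\Lambda$ and have injective derivative at each point of $\Lambda$. The system is *hyperbolic* if no Lyapunov exponent is zero. It is *thick* if no nonempty relatively open subset of $\Lambda$ lies in an embedded $C^1$ hypersurface of $M$.

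By Takens' theorem [23], the delay condition holds for generic $(F,f)$ even when $d=1$. By compactness, it makes $\Phi_p$ bi-Lipschitz on a neighborhood of $\Lambda$. The signal $X_i=f(F^{i-1}x)$, with $x\sim\mu$, therefore obeys a Lipschitz recursion and belongs to $\mathcal H$.

**Theorem 3** *Given $\kappa$, each of the following quantities has a single scheme that is consistent for every system in the stated class and every noise process in $\bigcup_q\mathcal N(q,\kappa)$:*

*a. the Kolmogorov–Sinai entropy $h_\mu(F)$, for all smooth systems;*

*b. the Hausdorff dimension of $\mu$, for all hyperbolic smooth systems;*

*c. the Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_{d_0}$, for all thick smooth systems on manifolds of a given dimension $d_0$.*

Apart from $d_0$ in (c), the schemes use no knowledge of $M$, $F$, $f$, $\mu$ or $p$. Some condition like thickness is needed, since the constant signal of a fixed point says nothing about its exponents.

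Thickness holds whenever $\mu$ gives no mass to hypersurfaces. It also holds on a surface whenever $h_\mu(F)>0$. In that case $\mu$ is hyperbolic by Ruelle's inequality, and its conditional measures on stable and unstable curves are non-atomic [10]. Thus $\Lambda$ accumulates at almost every point from two transverse directions.

**Corollary 1** *One scheme consistently estimates the entropy, the dimension and both Lyapunov exponents of every smooth system of positive entropy on a surface, under every noise process in $\bigcup_q\mathcal N(q,\kappa)$.*

## IV Limits of the Results

**Boundedness cannot be replaced by finite moments.** Let $g$ be an even Schwartz probability density whose characteristic function $\hat g$ vanishes outside $[-1,1]$. Put $\psi(x)=\frac12+\frac1\pi\arctan x$. Run a Markov chain backward in time: given $X_{i+1}=x$, set $X_i=k+\psi(x)$ with probability $g(k+\psi(x))$, for $k\in\mathbb Z$. Poisson summation gives

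$$\sum_kg(k+v)e^{\mathrm it(k+v)}=\hat g(t)\qquad\text{for }|t|\le1\text{ and all }v. \tag{7}$$

In particular the probabilities sum to one. The kernel is Feller with uniformly bounded moments, so the chain has a stationary ergodic version with all moments finite.

In forward time $X_{i+1}=-\cot(\pi X_i)$. Add i.i.d. noise with density $g$. Successive conditioning in (7) shows that $Y_1^n$ has characteristic function $\prod_i\hat g(t_i)^2$. The observations are therefore i.i.d., exactly as for the zero signal with noise density $g*g$.

**A covariance envelope alone is not enough.** Let $X_i=\cos(2^i\pi v)$, $i\ge1$, with $v$ uniform on $[0,1]$. This is an orbit of $x\mapsto2x^2-1$, and it is also mixing, centered and uncorrelated. If noise were restricted only by mixing and covariance conditions, as in [16], this process could be all signal or all noise.

**Theorem 2 fails on $\mathcal D$.** Consider the signals in $\mathcal D$ with values $\sum_j4^{-j}\epsilon_j$, of two kinds. In the first, all $\epsilon_j=\pm1$, and we set $\theta=1$. In the second, $\epsilon_j=\pm1$ up to a fixed index and $\epsilon_j=0$ thereafter, and we set $\theta=0$. The parameter $\theta$ is observable, as one can read the $m$th digit of $X_1$ at precision $4^{-m}/6$.

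Suppose that a scheme is consistent for all these signals and all bounded centered i.i.d. noise. Let $E^{(j)}$ be independent sequences, each obtained by periodically repeating $p_j$ fair signs, and put $X^{(k)}=\sum_{j\le k}4^{-j}E^{(j)}$ for $k\le\infty$. These processes are stationary. Their ergodic components lie in $\mathcal D$, because $X_0=\lim_sX_{-s!}$. Let $Z^{(k)}$ be i.i.d., with the distribution of $\sum_{j>k}\pm4^{-j}$.

Choose $p_{k+1}>p_k$ so large that the scheme, applied to $p_{k+1}$ terms of $X^{(k)}+Z^{(k)}$, returns $0$ with probability at least $1/2$. Those terms have the same distribution as the first $p_{k+1}$ terms of $X^{(\infty)}$. The probability of error on $X^{(\infty)}$ therefore does not tend to zero, a contradiction.

**Dimension cannot be estimated for all smooth systems.** Let $X_i=\cos2\pi(x+i\omega)$ with $0<\omega<1/2$. The ergodic measures of this rotation have dimension one if $\omega$ is irrational, and zero otherwise. Take $x$ uniform and the noise i.i.d. Gaussian. The mean of any estimate truncated to $[0,1]$ is then continuous in $\omega$. Consistency would make the indicator of the irrationals a pointwise limit of continuous functions, contrary to Baire's theorem.

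## V Derivations

We begin by showing that no competing decomposition can remove a zero from the Laplace transform of a deterministic signal.

**Lemma 2** *Let $X$ be a bounded process, not necessarily stationary, in which each $X_i$ is almost surely a function of its predecessors. Let the coordinates of $X'$ have finite exponential moments of all orders. Suppose that their laws satisfy $P*Q=P'*Q'$ with $Q,Q'\in\mathcal Q_q$. For any form $\ell$, put $L(z)=Ee^{z\ell(X)}$ and $\tilde L(z)=Ee^{z\ell(X')}$. Then $\tilde L/L$ is entire.*

**Proof:** Choose $a$ so that $\ell$ involves only times after $a+q$. Let $\ell^-$ be any form involving only times up to $a$. For real $s$ and $t$,

$$\varphi_Q(s\ell+t\ell^-)=\varphi_Q(s\ell)\,\varphi_Q(t\ell^-)\,e^{-bst}, \tag{8}$$

where $b$ is the covariance of the two forms under the Gaussian factor of $Q$. The same holds for $Q'$ with a constant $b'$.

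Put $J(z,w)=Ee^{z\ell(X)+w\ell^-(X)}$, and define $\tilde J$ similarly from $X'$. Let $R=P*Q=P'*Q'$. For small $s$ and $t$, compute $\varphi_R(s\ell+t\ell^-)/(\varphi_R(s\ell)\varphi_R(t\ell^-))$ from each decomposition, using (8). With $z=\mathrm is$ and $w=\mathrm it$, this gives

$$\tilde L(z)\,J(z,w)\,\tilde J(0,w)\,e^{bzw}=L(z)\,\tilde J(z,w)\,J(0,w)\,e^{b'zw}. \tag{9}$$

Both sides are entire, so (9) holds on $\mathbb C^2$.

Suppose that $L$ vanishes at $z_0$ to higher order than $\tilde L$. Since $\tilde J(0,w)\neq0$ for small $w$, (9) forces $J(z_0,w)=0$ for small $w$, and hence for all $w$. Thus

$$E\big[e^{z_0\ell(X)}e^{\mathrm i\ell^-(X)}\big]=0\quad\text{for every }\ell^-.$$

By uniqueness of Fourier transforms, $E[e^{z_0\ell(X)}\mid X_i,\ i\le a]=0$. But $\ell(X)$ is almost surely a function of the conditioning variables, and an exponential cannot vanish. ♣

If $\xi$ is bounded, its Laplace transform $L$ has order at most one. Hadamard's theorem therefore gives

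$$L(z)=e^{zE\xi}\prod_k(1-z/a_k)e^{z/a_k}. \tag{10}$$

Part (b) of the next lemma is a variant of a bound of Newman [15] for purely imaginary zeros.

**Lemma 3** *Let $\xi$ be bounded, with Laplace transform $L$.*

*a. If $|\xi|\le c$ then $V(\xi)\le13c^2$, and $V$ is weakly continuous on such variables.*

*b. $|L(z)|\le\exp\big(E\xi\cdot\operatorname{Re}z+V(\xi)|z|^2/2\big)$.*

*c. Let $\xi_u$ be bounded variables with $E\xi_u\to E\xi$, whose transforms converge locally uniformly to $\tilde L$. If $\tilde L/L$ is entire, then $\liminf V(\xi_u)\ge V(\xi)$, and equality implies $\tilde L=L$.*

**Proof:** Since $|L(z)|\le e^{c|z|}$ and $L(0)=1$, Jensen's formula on the circle of radius $e|a_k|$ gives $k\le ec|a_k|$. Hence $V(\xi)\le e^2c^2\pi^2/6$. The zeros outside a disc of radius $r$ contribute at most $\sum_k\min\{r^{-2},(ec/k)^2\}$, which tends to zero as $r\to\infty$. Weak convergence of variables bounded by $c$ implies locally uniform convergence of their transforms. Continuity now follows from Hurwitz's theorem.

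For complex $w$ we have $|1-w|^2\le\exp(-2\operatorname{Re}w+|w|^2)$, so that

$$|(1-w)e^w|\le e^{|w|^2/2}. \tag{11}$$

Together with (10), this proves (b).

For (c), we may pass to a subsequence along which $V(\xi_u)$ tends to its lower limit $v$, and assume that $v$ is finite. Fix zeros $a_1,\dots,a_K$ of $L$, and put $V_K=\sum_{k\le K}|a_k|^{-2}$. These are also zeros of $\tilde L$, with multiplicity. By Hurwitz's theorem, the transform of $\xi_u$ has $K$ zeros converging to them. The contribution of its other zeros to $V(\xi_u)$ tends to $v-V_K$, which is therefore nonnegative. Applying (10) to $\xi_u$, and (11) to those other zeros, yields

$$|\tilde L(z)|\le\Big|e^{zE\xi}\prod_{k\le K}(1-z/a_k)e^{z/a_k}\Big|\;e^{(v-V_K)|z|^2/2}.$$

Exhausting the zeros of $L$ shows that $v\ge V(\xi)$, and that $|\tilde L|\le|L|$ when $v=V(\xi)$. In that case $\tilde L/L$ is a bounded entire function, equal to one at the origin, so $\tilde L=L$. ♣

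### A Proof of Lemma 1

Fix a form $\ell$ involving only times in $[-k,k]$, and write $n=n_u$. Below, $C$ denotes constants depending only on $P$, $Q$, $q$ and $\kappa$.

Suppose first that $\tilde Y$ is replaced by the two-sided sequence $X+Z$. For the pair $(P_u,Q)$, the two differences in (4) become

$$\frac1n\sum_{a=0}^{n-1}e^{\mathrm i\ell(S^aX)}(\zeta_a-E\zeta_a)\quad\text{and}\quad\frac1n\sum_{a=0}^{n-1}\ell(S^aZ),\qquad\text{where }\zeta_a=e^{\mathrm i\ell(S^aZ)}.$$

Let $v$ be the variance of $\ell(W)$, and let $c_{ab}$ be the covariance of $\ell(S^aW)$ and $\ell(S^bW)$. If $|a-b|>2k+q$, then $\ell(S^aU)$ and $\ell(S^bU)$ are independent. In that case $\ell(S^aZ)$ and $\ell(S^bZ)$ have covariance $c_{ab}$, and since $|c_{ab}|\le v$,

$$|\operatorname{Cov}(\zeta_a,\zeta_b)|\le|e^{c_{ab}-v}-e^{-v}|\le|c_{ab}|\le C|\ell|^2\kappa(|a-b|-2k).$$

The remaining covariances are at most $C(1+|\ell|^2)$. Conditioning on $X$, we find that both averages have mean square at most $C(1+|\ell|^2)(k/n+\bar\kappa(n))$.

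Restoring $\tilde Y$ alters at most $2k+1$ terms of each average. The alteration has mean square at most $C(1+|\ell|^2)k^2/n^2$.

As $\bar\kappa(n)\ge\kappa(0)/n$, the integrand in (4) has expectation at most $Ck^2(1+|\ell|^2)\bar\kappa(n)$. Its $\Gamma$-integral is at most $Cu^{-4}$. By Markov's inequality, $(P_u,Q)$ fails to fit with probability at most $Cu^{-2}$, and the Borel–Cantelli lemma applies. ♣

By the ergodic theorem, $P_u\to P$ with probability one. In the proofs of Theorems 1 and 2 we work on the event where this convergence and the conclusion of Lemma 1 both hold.

**Lemma 4** *Suppose that pairs $(P'_u,Q'_u)$ with $Q'_u\in\mathcal Q_q$ fit along a sequence of stages. Then $P'_u(\ell)\to P(\ell)$ for every form. If also $P'_u\to P'$, then $\{Q'_u\}$ is tight, and each limit point $Q'$ lies in $\mathcal Q_q$ and satisfies $P'*Q'=P*Q$.*

**Proof:** Compare (4) for $(P'_u,Q'_u)$ and for $(P_u,Q)$. The triangle inequality shows that $P'_u*Q'_u\to P*Q$, and that the means converge in $L_2(\Gamma)$. As the means are linear in $\ell$, they converge for every form.

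If $P'_u\to P'$, then each coordinate under $Q'_u$ is a difference of two tight sequences of random vectors. Hence $\{Q'_u\}$ is tight, and any limit $Q'$ satisfies $P'*Q'=P*Q$.

The Gaussian factor of $Q'_u$ has characteristic function at least $|\varphi_{Q'_u}|$, so its coordinate variances stay bounded. The Gaussian factors are therefore tight, and hence so are the $q$-dependent factors. Both classes of laws are weakly closed, so $Q'\in\mathcal Q_q$. ♣

### B Proof of Theorem 1

The laws $P_u$ and $P$ lie in a single $\mathcal B_m$, on which $V$ is continuous by Lemma 3(a). The candidates are dense and fitting is an open condition, so Lemma 1 gives $V(\hat P_u)\le V(P_u)+1/u$ for large $u$. Hence

$$\limsup_uV(\hat P_u)\le V(P)<\infty. \tag{12}$$

Let $V_l(P')$ denote the absolute variance of $\ell_l$ under $P'$. By (12), $V_l(\hat P_u)$ is bounded in $u$ for each $l$. By Lemma 4, the means under $\hat P_u$ converge to those under $P$.

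Every scalar coordinate is one of the forms $\ell_l$, so Lemma 3(b) bounds each of its exponential moments uniformly in $u$. Thus $\{\hat P_u\}$ is tight. Along any weakly convergent subsequence, all moments converge, and Laplace transforms of forms converge locally uniformly.

By Lemma 4, every subsequence has a further subsequence along which $(\hat P_u,\hat Q_u)\to(P',Q')$, with $Q'\in\mathcal Q_q$ and $P'*Q'=P*Q$. Along it, Lemmas 2 and 3(c) give

$$\liminf_uV_l(\hat P_u)\ge V_l(P)\quad\text{for every }l.$$

Fatou's lemma and (12) force equality for every $l$. By Lemma 3(c), each $\ell_l$ then has the same distribution under $P'$ as under $P$. Multiples of these forms are dense, so $P'=P$.

Finally, $\varphi_P\varphi_{Q'}=\varphi_P\varphi_Q$. For each form $\ell$, the function $s\mapsto\varphi_P(s\ell)$ has only isolated zeros. Continuity gives $Q'=Q$. ♣

### C Proof of Theorem 2

*(a) implies (b).* Choose $m_0$ so that $P\in\mathcal H_{m_0}$ and $Q\in\mathcal Q_{m_0}$. Every shift of the realized signal satisfies the same recursion (2), so $P_u\in\mathcal H_{m_0}$ for all $u$. Lemma 1 then shows that, for all large $u$,

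$$P_u\text{ lies in the closure of }\mathcal F_{m,u}\text{ for every }m\ge m_0. \tag{13}$$

Fix $m\ge m_0$, and let $P'$ be a limit point of any sequence $P'_u\in\mathcal F_{m,u}$. Then $P'\in\mathcal H_m$. By Lemma 4, $P'$ has the same means as $P$, and $P'*Q'=P*Q$ for some $Q'\in\mathcal Q_m$.

Both $P$ and $P'$ are deterministic, so Lemma 2 applies in both directions. The Laplace transforms of any form under $P$ and $P'$ therefore have the same zeros with multiplicity, and (10) gives $P'=P$. By compactness of $\mathcal H_m$, the $w_m$-diameter of $\mathcal F_{m,u}$ tends to zero.

Thus each fixed $m\ge m_0$ eventually satisfies (6), and $m_u\to\infty$. For large $u$, (6) and (13) give

$$w_{m_u}(\tilde P_u,P_u)<\delta_{m_u}^2.$$

By Markov's inequality, blocks of length $m_u$ from these two laws can be coupled so that their distance is less than $\delta_{m_u}$ with probability at least $1-\delta_{m_u}$.

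Hold $\theta$ at its true value in (3). The functions $e_m$ are lower semicontinuous, hence measurable. Put $e_N^*=\sup_{m\ge N}e_m$. Once $m_u\ge N$, the coupling gives

$$\int\rho(T_{m_u},\theta)\,d\tilde P_u\le\frac1{n_u}\sum_{a=0}^{n_u-1}e_N^*(S^aX)+\frac1N.$$

By the ergodic theorem, the right side tends almost surely to $Ee_N^*(X)+1/N$. By (3), this tends to zero as $N\to\infty$. Inequality (5) now shows that $\hat\theta_u\to\theta$.

*(b) implies (c).* This is immediate.

*(c) implies (a).* Let $\hat\theta_m$ be consistent for standard Gaussian noise $Z$. Let $T_m(y)$ be the $(1/m)$-median of $\hat\theta_m(y+Z_1^m)$, and take $\delta_m=1/m$. If $\|y-x\|<\delta_m$, the distributions of $y+Z_1^m$ and $x+Z_1^m$ are within $m^{-1/2}$ in total variation. Hence, by (5),

$$e_m(X)\le2E\big[\rho(\hat\theta_m(Y_1^m),\theta)\mid X\big]+2m^{-1/2}+m^{-1}.$$

The right side tends to zero almost surely, by Fubini's theorem and bounded convergence. ♣

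### D Proof of Theorem 3

By Theorem 2 it suffices to verify (3) in each case. Doing so also shows that the parameter depends only on the law of the signal. We take $\delta_m=1/m$ and let $y$ be any block with $\|y-X_1^m\|<1/m$. All bounds below are uniform in $y$. Note that $X_{i+1}^{i+p}=\Phi_p(F^ix)$.

**Facts from ergodic theory.** Put $h=h_\mu(F)$. Let $B(v,s)$ be the closed ball in $M$, and let

$$B_k(v,s)=\{w:\operatorname{dist}(F^iv,F^iw)\le s\text{ for }0\le i\le k\}.$$

Let $\tau_k(v)$ be the least $i\ge1$ with $\|\Phi_k(F^iv)-\Phi_k(v)\|\le2k^{-3}$. For $\mu$-almost every $v$,

$$\lim_{r\downarrow0}\limsup_k-\frac1k\log\mu\big(B_k(v,e^{-rk})\big)=h\qquad\text{and}\qquad\liminf_k\frac1k\log\tau_k(v)\ge h. \tag{14}$$

The first relation is due to Ben Ovadia and Rodriguez Hertz [2, Lemma 3.1 and Theorem 3.4]. When $\dim M=1$, apply their result to the product of $F$ with the identity on a circle.

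For the second, partition $\mathbb R^d$ by finitely many coordinate hyperplanes, placed where the corresponding marginal distribution functions of $X_1$ are differentiable. The probability that one of $X_1,\dots,X_k$ lies within $2k^{-3}$ of a hyperplane is $O(k^{-2})$. By the Borel–Cantelli lemma, $\tau_k$ is eventually at least the first recurrence time of the quantized block of length $k$. The logarithm of that time, divided by $k$, tends almost surely to the entropy rate of the quantized process [17], [19, Theorem II.5.1]. These rates approach $h$ as the partition is refined, because a delay map is injective on $\Lambda$.

For a hyperbolic system we need two more facts. First, Barreira, Pesin and Schmeling [1] proved that, for almost every $v$,

$$\lim_{s\to0}\frac{\log\mu(B(v,s))}{\log s}=D, \tag{15}$$

where $D$ is the Hausdorff dimension of $\mu$. Second, let $\chi=\frac12\min_s|\lambda_s|$. For each $r>0$, almost every $v$ and all large $k$,

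$$F^k\big(B_{2k}(F^{-k}v,e^{-2rk})\big)\subseteq B(v,e^{-\chi k}). \tag{16}$$

To see this, use the Lyapunov charts of [10, Part I, Section 2]. Their sizes decay along an orbit at an arbitrarily small exponential rate. A point of the set on the left therefore stays in the charts at $F^iv$ for all $|i|\le k$. In the charts, the larger of its unstable and stable components grows by a factor of at least $e^{3\chi/2}$ at each step, forward or backward respectively. Its chart norm at time zero is thus $O(e^{-3\chi k/2})$. Distance in $M$ is at most a constant times chart distance, which proves (16).

**Covering numbers.** Let $N(p,\epsilon)$ be the least number of sets of diameter at most $\epsilon$ that together contain at least half of the blocks $y_{i+1}^{i+p}$, where $0\le i<n=m-p+1$ and blocks are counted by index. With $k=\lceil\sqrt{\log m}\,\rceil$, the estimates of entropy and dimension are respectively

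$$\frac1k\log N(k,k^{-3})\qquad\text{and}\qquad\frac1k\log N\big(\lceil\sqrt k\,\rceil,e^{-k}\big).$$

These are empirical versions of formulas in [7] and [24].

Fix a rational $\eta\in(0,1)$. By (14), there are $r>0$ and a set $A$ with $\mu(A)>9/10$ such that, for all $v\in A$ and all $j$ beyond a common threshold,

$$\mu(B_j(v,e^{-rj}))\ge e^{-j(h+\eta)}\quad\text{and}\quad\tau_j(v)\ge e^{j(h-\eta)}. \tag{17}$$

In the hyperbolic case we also arrange that (16) holds on $A$ beyond a common threshold, and that for all $v\in A$ and all $s$ below a common threshold,

$$\mu(B(v,s))\ge s^{D+\eta}\quad\text{and}\quad\mu(B(v,2s))\le s^{D-\eta}. \tag{18}$$

Call an index $i$ *good* if $F^ix\in A$. Almost surely, more than $9/10$ of the indices are good once $m$ is large, as we assume from now on.

We use the following elementary covering bound. If all balls of radius $s$ centered in $A$ have measure at least $1/K$, then at most $K$ sets of diameter at most $4s$ cover $A$. It follows by doubling a maximal disjoint family of such balls.

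**Entropy.** Apply the covering bound to the balls $B_k(v,e^{-rk})$. By (17), it splits the good indices into at most $e^{k(h+\eta)}$ groups. Within a group, the $k$-blocks of $y$ differ by $O(e^{-rk})+2/m\le k^{-3}$. Thus $N(k,k^{-3})\le e^{k(h+\eta)}$.

Conversely, suppose that the blocks at two good indices are within $k^{-3}$ of each other. The clean blocks are then within $2k^{-3}$, so by (17) the indices differ by at least $e^{k(h-\eta)}$. Since $k=o(\log n)$, each set of a cover holds at most $2ne^{-k(h-\eta)}$ good indices. The cover must hold at least $n/4$ of them, so $N(k,k^{-3})\ge e^{k(h-\eta)}/8$. Letting $\eta\to0$ proves (a).

**Dimension.** Let $p=\lceil\sqrt k\,\rceil$. For some constant $c$ and all $v,w\in\Lambda$,

$$c^{-1}\operatorname{dist}(v,w)\le\|\Phi_p(v)-\Phi_p(w)\|\le c^p\operatorname{dist}(v,w). \tag{19}$$

Since $c^p=e^{o(k)}$, the covering bound with $s=e^{-k(1+\eta)}$, together with (18), gives

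$$N(p,e^{-k})\le e^{k(1+\eta)(D+\eta)}.$$

For the lower bound we compare ordinary balls with the balls $B_k$, as in [2, Section 4]. Put $t=k(1-\eta)$ and $b=\lceil t/\chi\rceil$. Call $i\ge b$ *doubly good* if both $i$ and $i-b$ are good. At least $3n/4$ indices are doubly good.

Let $I$ be the set of doubly good indices whose blocks lie in one given set of diameter at most $e^{-k}$. By (19), the points $F^ix$ with $i\in I$ are within $e^{-t}$ of each other. For $i\in I$, put

$$C_i=B_{2b}(F^{i-b}x,\,e^{-2rb}).$$

By (16), the sets $F^bC_i$ all lie in a single ball of radius $2e^{-t}$ centered in $A$. By (17), (18) and invariance of $\mu$, a maximal disjoint subfamily of the $C_i$ has at most $e^{2b(h+\eta)-t(D-\eta)}$ members.

Every $C_i$ meets a member of this subfamily. If $C_i$ and $C_{i'}$ meet the same member, then the orbits of $F^{i-b}x$ and $F^{i'-b}x$ stay within $4e^{-2rb}$ for $2b$ steps. For $i\ne i'$, (17) then gives $|i-i'|\ge e^{2b(h-\eta)}$. Since $b=o(\log n)$, it follows that

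$$|I|\le2n\,e^{4b\eta-t(D-\eta)}.$$

A cover must hold at least $n/4$ doubly good indices. Therefore $N(p,e^{-k})\ge e^{t(D-\eta)-4b\eta}/8$. As $b\le k/\chi+1$, letting $\eta\to0$ proves (b).

**Lyapunov exponents.** Let $\sigma_s$ denote the $s$th largest singular value. For almost every $x$, the forward orbit of $x$ is dense in $\Lambda$, and Oseledets' theorem gives $\sigma_s(DF^k(x))^{1/k}\to e^{\lambda_s}$. Fix such an $x$.

List closed Riemannian manifolds $M_1,M_2,\dots$ representing the countably many diffeomorphism types in dimension $d_0$. We may assume that $M$ is on the list. Embed each $M_a$ in a Euclidean space in order to define $C^2$ norms of maps. A *$j$-model* consists of an index $a\le j$, a point $\xi\in M_a$, and maps $G:M_a\to M_a$ and $g:M_a\to\mathbb R^d$, subject to two conditions.

1. The pair $(G,g)$ is a $C^1$ limit of pairs with $C^2$ norm at most $j$.
2. Its delay map $\tilde\Phi_j$ satisfies $\|\tilde\Phi_j(v)-\tilde\Phi_j(w)\|\ge\operatorname{dist}(v,w)/j$ on the open $(1/j)$-neighborhood of the forward orbit of $\xi$.

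The second condition is closed, so the $j$-models form a compact metrizable space in the $C^1$ topology. The true system, with $\xi=x$, is a $j$-model for all $j$ beyond some $j_0$.

Choose $K_j>1$ so that, in every $j$-model, $\|DG\|\le K_j$ and the singular values of $D\tilde\Phi_j$ along the orbit lie in $[1/K_j,K_j]$. Choose $k_j\ge j$ with $K_j(K_j^{4/k_j}-1)<1/j$. Define a continuous function on $j$-models by

$$\Psi_j=\big(\sigma_s(DG^{k_j}(\xi))^{1/k_j}\big)_{s\le d_0},$$

and give its range the maximum norm. Its value $\Psi_j^*$ at the true system tends to $(e^{\lambda_s})_{s\le d_0}$ as $j\to\infty$.

*Claim.* If $j\ge j_0$ and a $j$-model satisfies $g(G^i\xi)=f(F^ix)$ for all $i\ge0$, then $\|\Psi_j-\Psi_j^*\|<1/j$.

To prove the claim, note that $\tilde\Phi_j(G^i\xi)=\Phi_j(F^ix)$ for all $i\ge0$. The map $\tilde\Phi_j$ is an immersion at $\xi$, so it has a local $C^1$ left inverse defined near $\tilde\Phi_j(\xi)$. Composing this inverse with $\Phi_j$ gives a $C^1$ map $H$ defined near $x$.

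When $F^ix$ is close to $x$, condition 2 forces $G^i\xi$ to be close to $\xi$, and hence $H(F^ix)=G^i\xi$. By density of the orbit, for each $k\ge0$,

$$\tilde\Phi_j\circ G^k\circ H=\Phi_j\circ F^k\quad\text{on }\Lambda\text{ near }x.$$

The two sides have the same derivative at $x$. Otherwise, the implicit function theorem would place a relative neighborhood of $x$ in $\Lambda$ inside a $C^1$ hypersurface, contrary to thickness. Thus

$$D\tilde\Phi_j(G^k\xi)\,DG^k(\xi)\,DH(x)=D\Phi_j(F^kx)\,DF^k(x).$$

The case $k=0$ puts the singular values of $DH(x)$ in $[K_j^{-2},K_j^2]$. For general $k$, it follows that $\sigma_s(DG^k(\xi))$ and $\sigma_s(DF^k(x))$ agree to within a factor $K_j^4$. The choice of $k_j$ now proves the claim.

Fix a dense sequence of $j$-models for each $j$. Let $\mathcal A_j(y)$ consist of those members with $\|g(G^{i-1}\xi)-y_i\|<1/m$ for $1\le i\le m$. Select the largest $j\le m$ for which $\Psi_j(\mathcal A_j(y))$ is nonempty and has diameter at most $2/j$. Let $T_m(y)$ be the value of $\Psi_j$ at the first member of $\mathcal A_j(y)$.

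For every $j\ge j_0$, the true system lies in the closure of $\mathcal A_j(y)$. For fixed $j\ge j_0$, the set $\mathcal A_j(y)$ lies in the compact set of $j$-models that reproduce $X_1^m$ to within $2/m$. As $m\to\infty$, these compact sets decrease to the set of models in the claim. They are therefore eventually contained in the open set $\{\|\Psi_j-\Psi_j^*\|<1/j\}$.

It follows that the selected index $j$ tends to infinity uniformly in $y$, and that $\|T_m(y)-\Psi_j^*\|\le2/j$. Hence $(e^{\lambda_s})_{s\le d_0}$ is observable, which proves (c). ♣
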